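# The Optimal Exponent for Finite Termination with an Inexact Broximal Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Broximal Point Method (BPM) repeatedly minimizes a convex function over a ball of radius $t$. Started at distance $D_0$ from the minimizers, it terminates within $\lceil D_0^2/t^2\rceil$ steps, whatever the dimension or the regularity of the function. We determine what becomes of this guarantee when every subproblem is solved with an adversarial error as large as $qt$, for a fixed $q<1$. Up to logarithmic factors, the optimal dimension-free number of calls needed to come within distance $t$ of a minimizer is
$$(D_0/t)^{\pi/\arccos q}.$$
The upper bound holds for every proper closed convex function with a minimizer. It is attained by the last iterate of Fractional BPM, a method that forgets its past steps at a power-law rate. The lower bound holds for all deterministic methods and for randomized methods with bounded queries. In contrast, simply iterating the inexact oracle admits no dimension-free bound for any $q>0$.

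## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\phi(x)$$
for a proper, closed, convex function $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ whose set of minimizers $\mathcal X_\star$ is nonempty. We write $\phi_\star$ for the optimal value and $D_0=\operatorname{dist}(x_0,\mathcal X_\star)$ for the initial distance.

The Broximal Point Method of Gruntkowska et al. (2025), whose iteration also appears in Carmon et al. (2020), moves from $x_k$ to a minimizer of $\phi$ over the Euclidean ball $B_t(x_k)$. Its distinguishing property is finite termination: $\lceil D_0^2/t^2\rceil$ steps suffice under convexity alone. Richtárik and Li (2026) show that this count is asymptotically sharp for BPM in high dimension.

Ball subproblems can seldom be solved exactly. Abdikarimova, Mahran and Richtárik (2026) therefore ask whether termination and regularity-free complexity persist when each step may miss its target by $\bar\varepsilon$. For the resulting method, Inexact BPM, they bound the time needed to come within distance $t$ of $\mathcal X_\star$ if the errors are summable, or if
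$$\bar\varepsilon<D_0-\sqrt{D_0^2-t^2}\approx t^2/(2D_0).\tag{1}$$
For errors that are a fixed fraction $q=\bar\varepsilon/t<1$ of the radius, they obtain function-value estimates, but a bound on this time only under strong convexity. To our knowledge, no dimension-free and regularity-free bound was known in this regime for any method.

We answer the question for every $q<1$. Let $\mathcal N_q(\rho)$ be the number of inexact ball minimizations that the best deterministic method needs, in the worst case over all dimensions and all instances with $D_0\le\rho t$ (Definition 2.4).

**Theorem 1.1.** *Let $q\in[0,1)$ and $\gamma=\gamma(q):=\pi/\arccos q$. There is a constant $C_q$ such that, for all $\rho\ge8$,*
$$\Big\lfloor\Big(\tfrac15\sqrt{1-q^2}\,\rho\Big)^{\gamma}\Big\rfloor\;\le\;\mathcal N_q(\rho)\;\le\;C_q\,\big(\rho\ln^3\rho\big)^{\gamma}.$$

Thus termination in polynomially many calls survives every error level below the radius, while the quadratic bound survives no fixed positive level. The exponent is $2$ for exact steps, $3$ for $q=1/2$ and $4$ for $q=1/\sqrt2$. It grows like $\pi/\sqrt{2(1-q)}$ as $q\to1$. At $q=1$ the oracle may return the query itself, and no method can succeed.

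Other inexact theories use more information or more regularity. The accelerated method of Carmon et al. (2020) reduces function values in $\widetilde O(\rho^{2/3})$ calls, but it uses smoothness, gradient evaluations, and an oracle error that vanishes with the target accuracy. Hybrid proximal methods (Solodov and Svaiter, 1999) tolerate constant relative errors through a correction step along a subgradient, which our oracle does not supply. The analyses of relative gradient errors by Vasin et al. (2025) and Vernimmen and Glineur (2025) rely on smoothness.

Our method discretizes a normalized time-fractional flow. Fractional gradient flows have been studied by Li and Liu (2019), Hai and Rosenfeld (2019), and Li and Salgado (2021), among others. Our analysis pairs a causal filter with an anticausal one, in the spirit of the multipliers of Zames and Falb (1968), and uses the rising sun argument of Riesz (1932). The lower bound combines the resisting oracle of Nemirovski and Yudin (1983) with the estimate of Helson and Szegő (1960) for the angle between past and future.

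Section 2 fixes the model and shows why Inexact BPM must be modified. Section 3 proves the upper bound and Section 4 the lower bounds. Appendix A contains the remaining proofs.

## 2 Preliminaries

**Assumption 2.1.** The function $\phi$ is proper, closed and convex, $\mathcal X_\star\ne\emptyset$, and $x_0\in\operatorname{dom}\phi$.

### 2.1 Exact broximal steps

Let $\operatorname{brox}^t_\phi(x)=\arg\min_{y\in B_t(x)}\phi(y)$. The *$t$-tube* is the set $\{x:\operatorname{dist}(x,\mathcal X_\star)\le t\}$.

**Remark 2.2** (Gruntkowska et al., 2025, Theorem D.1). If $B_t(x)$ meets $\operatorname{dom}\phi$, then $\operatorname{brox}^t_\phi(x)$ is nonempty. If in addition $x$ lies outside the $t$-tube, then this set is a single point $y$, and $\|y-x\|=t$. In that case $y$ is the projection of $x$ onto $\{\phi\le\phi(y)\}$.

For a nonempty closed convex set $S$ and $x'\notin S$, let $n_S(x')$ be the unit vector pointing from $x'$ to its projection onto $S$.

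**Lemma 2.3.** *Let $n=n_S(x')$.*

*(i) For every $w$, $\ \langle n,w-x'\rangle\ge\operatorname{dist}(x',S)-\operatorname{dist}(w,S)$.*

*(ii) If $y\in S\cap B_t(x)$ and $\operatorname{dist}(x',S)-\|x-x'\|\ge(1-\delta)t$, then $\|y-x-tn\|\le\sqrt{2\delta}\,t$.*

### 2.2 Inexact broximal oracles

**Definition 2.4.** A *$q$-inexact oracle*, queried at a point $x_k$ with $B_t(x_k)\cap\operatorname{dom}\phi\neq\emptyset$, returns a point $\hat y_k$ such that
$$\|\hat y_k-y_k\|\le qt\qquad\text{for some }y_k\in\operatorname{brox}^t_\phi(x_k).$$
Its choice may depend on the whole history. A *method* chooses $x_{k+1}$ from $x_0,\hat y_0,\dots,\hat y_k$ and has no other access to $\phi$. Its *hitting time* is
$$K_t=\inf\{k\ge0:\operatorname{dist}(x_k,\mathcal X_\star)\le t\}.$$
We let $\mathcal N_q(\rho)$ be the least $N$ such that, in every dimension, some deterministic method guarantees $K_t\le N$ whenever Assumption 2.1 holds and $D_0\le\rho t$.

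The error model and the hitting time are those of Abdikarimova et al. (2026), and Inexact BPM is the method $x_{k+1}=\hat y_k$. For that method, the restriction (1) cannot be relaxed by more than a factor of four.

**Proposition 2.5.** *For all integers $m\ge2$ and $N\ge1$, there are a polyhedral $\phi$ on $\mathbb R^{N+m}$, a starting point with $t<D_0\le\sqrt m\,t$, and a run of Inexact BPM with errors at most $2t/\sqrt m\le 2t^2/D_0$ such that $K_t>N$.*

In this example the errors accumulate in the coordinates that the method has yet to minimize. This suggests letting the influence of old steps decay.

## 3 Hitting-time guarantees

### 3.1 Fractional broximal point method

> **Algorithm 1: Fractional BPM.**
> **Input:** $x_0\in\operatorname{dom}\phi$, radius $t>0$, order $\alpha\in(0,\frac12)$, stepsize $\eta>0$.
> For $k=0,1,2,\dots$:
> 1. Query the oracle at $x_k$ and receive $\hat y_k$.
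> 2. Set $u_k=(\hat y_k-x_k)/\|\hat y_k-x_k\|$, or $u_k=0$ if $\hat y_k=x_k$.
> 3. Set $x_{k+1}=x_0+\eta t\sum_{j=0}^{k}\big((k+1-j)^\alpha-(k-j)^\alpha\big)u_j$.

With $\alpha=\eta=1$ this would be Inexact BPM with normalized steps. For $\alpha<1$, a step of age $i$ keeps a weight of order $i^{\alpha-1}$.

**Theorem 3.1.** *Let Assumption 2.1 hold and let the oracle be $q$-inexact with $q\in[0,1)$. Choose $0<\alpha<1/\gamma(q)$ and set*
$$\Delta=\cos(\pi\alpha)-q>0,\qquad \eta=\Delta^2/32 .$$
*Then every ball queried by Algorithm 1 meets $\operatorname{dom}\phi$. For every positive integer*
$$N\ge\Big(\frac{256\,D_0}{\Delta^3\,t}\Big)^{1/\alpha},\tag{2}$$
*we have $\operatorname{dist}(x_N,\mathcal X_\star)\le t$ and $\operatorname{dist}(\hat y_N,\mathcal X_\star)\le qt$.*

The parameters involve neither $D_0$ nor the horizon. If a bound on $D_0$ is known, then (2) is an implementable stopping rule and $\alpha$ can be tuned.

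**Corollary 3.2.** *Suppose $D_0\le\rho t$ with $\rho\ge8$, and take $\alpha=(1-1/\ln\rho)/\gamma$. Then the conclusion of Theorem 3.1 holds from some index $N\le C_q(\rho\ln^3\rho)^\gamma$ onward.*

### 3.2 The interpolated path

Write $c=\cos\pi\alpha$. Put $u(r)=u_k$ for $r\in(k,k+1]$, and define
$$X(r)=\alpha\int_0^r(r-v)^{\alpha-1}u(v)\,dv,\qquad x(r)=x_0+\eta tX(r).\tag{3}$$
Then $x(k)=x_k$. With $u_{-1}=0$ we have $X(r)=\sum_j(u_j-u_{j-1})(r-j)_+^\alpha$, so $X$ is locally absolutely continuous. Let
$$W(r)=\kappa\, r^{-\alpha}\ \ (r>0),\qquad W(r)=0\ \ (r\le0),\qquad \kappa=\frac{\sin\pi\alpha}{\pi\alpha}\le1 .$$
The Beta integral $\int_j^\tau(\tau-v)^{-\alpha}\alpha(v-j)^{\alpha-1}dv=1/\kappa$ gives Abel's inversion formula
$$u(\tau)=\int_0^\tau W(\tau-v)\,\dot X(v)\,dv,\tag{4}$$
with absolute convergence for every $\tau>0$. We also use the layer-cake formula
$$\int g\,dm=\int_0^\infty m(\{g>\theta\})\,d\theta\tag{5}$$
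for $g\ge0$. It holds if $m$ is a positive measure, or if $m$ is a finite signed measure and $g$ is $|m|$-integrable.

Theorem 3.1 comes from two opposing estimates. The first says that $u_k$ is well aligned with the direction to a sublevel set at distance about $t$.

**Lemma 3.3.** *With the parameters of Theorem 3.1, the number $\nu=\sqrt{1-(q+\Delta/2)^2}$ satisfies $\nu>\sin\pi\alpha+c\Delta/4$. For $\tau\in(k,k+1]$:*

*(i) $\|x(\tau)-x_k\|\le2\eta t$.*

*(ii) If $S$ is closed and convex, $y_k\in S$, and $\operatorname{dist}(x(\tau),S)\ge(1-2\eta)t$, then $\langle n_S(x(\tau)),u_k\rangle\ge\nu$.*

The second is the main step. It says that every path of the form (3) has a final segment on which no supporting direction is well aligned with $u$. It makes no reference to $\phi$.

**Lemma 3.4.** *Let $0<\alpha<\frac12$, let $u_0,\dots,u_{N-1}$ be arbitrary vectors of norm at most one, and define $X$ by (3). Let $z\in\mathbb R^d$ and*
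$$\lambda>\sin\pi\alpha+2c\,\|z\|\,N^{-\alpha}.$$
*There is a time $s\in(0,N]$ with the following property. If $\tau\in[s,N]$ and a unit vector $n$ satisfy*
$$\langle n,X(r)-X(\tau)\rangle\ge0\ \text{ for all } r\in[s,N],\qquad \langle n,z-X(\tau)\rangle\ge0,\tag{6}$$
*then $\langle n,u(\tau)\rangle\le\lambda$.*

*Proof.* Let the path jump to $z$ at time $N$. Its increments then form the finite vector measure
$$\mu=\dot X(v)\,dv+(z-X(N))\,\delta_N\quad\text{on }[0,N].$$
Define $H(r)=W(r)+cW(-r)$ and, for almost every $r<N$,
$$\psi(r)=\int H(r-v)\,d\mu(v).$$
We show that $\psi$ is small on average, and that a suitable average of $\langle n,\psi\rangle$ dominates $\langle n,u(\tau)\rangle$.

*Step 1: an energy estimate.* The measure $\mu_0=\mu-z\delta_N$ has total mass zero. Put
$$F_+(r)=\int W(r-v)\,d\mu_0(v),\qquad F_-(r)=\int W(v-r)\,d\mu_0(v).$$
Since $\alpha<\frac12$, the differences $W(\cdot-v)-W$ are bounded in $L^1\cap L^2$ for $v\in[0,N]$. Hence $F_\pm\in L^1\cap L^2$. Their Fourier transforms are $\widehat W\widehat{\mu_0}$ and $\overline{\widehat W}\widehat{\mu_0}$, where $\widehat W(\xi)=\kappa\Gamma(1-\alpha)(i\xi)^{\alpha-1}$. We have $\operatorname{Re}\widehat W^2=-c|\widehat W|^2$, so Plancherel's theorem gives
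$$\|F_-\|_{L^2}=\|F_+\|_{L^2},\qquad\langle F_+,F_-\rangle_{L^2}=-c\,\|F_+\|_{L^2}^2.$$
Moreover, $F_+=0$ on $(-\infty,0)$, $F_+=u$ on $(0,N)$ by (4), and $F_-=0$ on $(N,\infty)$. Therefore
$$\int_{-\infty}^N\|F_++cF_-\|^2=\int_0^N\|u\|^2-c^2\|F_+\|_{L^2}^2\le(1-c^2)\int_0^N\|u\|^2\le N\sin^2\pi\alpha .$$
For $r<N$ we have $\psi(r)=F_+(r)+cF_-(r)+cW(N-r)z$. By Cauchy–Schwarz, for every $h\ge N$,
$$\frac1h\int_{N-h}^N\|\psi\|\le\sin\pi\alpha+\frac{c\kappa}{1-\alpha}\|z\|h^{-\alpha}<\lambda.\tag{7}$$

*Step 2: the choice of $s$.* The function $J(r)=\int_r^N(\|\psi\|-\lambda)$ is continuous on $(-\infty,N]$. It vanishes at $N$ and, by (7), is negative on $(-\infty,0]$. So it attains its maximum at some $s\in(0,N]$. Maximality gives $\int_{s-h}^s\|\psi\|\le\lambda h$ for all $h>0$. By (5),
$$\int_0^\infty p(h)\,\|\psi(s-h)\|\,dh\le\lambda\tag{8}$$
for every nonincreasing probability density $p$ on $(0,\infty)$.

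*Step 3: a reproducing formula.* For $\ell>0$, the function
$$p_\ell(h)=\frac{\sqrt\ell}{\pi\sqrt h\,(\ell+h)}$$
is such a density. We claim that
$$\int_0^\infty p_\ell(h)\,H(b-h)\,dh=W(b+\ell)\qquad\text{for all }b\ge0.\tag{9}$$
If $\operatorname{Im}\omega>0$, then $b-\omega^2\notin(-\infty,0]$. Thus $g(\omega)=\kappa\operatorname{Re}(b-\omega^2)^{-\alpha}$, with the principal branch, is harmonic in the upper half-plane. Its boundary values are $H(b-\omega^2)$ almost everywhere.

Because $|b-\omega^2|=|\omega-\sqrt b|\,|\omega+\sqrt b|$, each shift $g(\cdot+i\epsilon)$ is bounded on the closed half-plane. On the real line these shifts are dominated by $\kappa|b-\omega^2|^{-\alpha}$, which is integrable against the Poisson kernel. Apply the Poisson formula at $i\sqrt\ell$ to the shifts and let $\epsilon\downarrow0$. We obtain
$$W(b+\ell)=\frac1\pi\int_{\mathbb R}\frac{\sqrt\ell}{\ell+\omega^2}\,H(b-\omega^2)\,d\omega ,$$
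and the substitution $h=\omega^2$ proves (9).

Now define $G_\ell(v)=\int_0^\infty p_\ell(h)H(s-h-v)\,dh$. By (9),
$$G_\ell(v)=W(s+\ell-v)\qquad\text{for }v\le s.\tag{10}$$
For $v\ge s$ we have $G_\ell(v)=c\int_0^\infty p_\ell(h)W(h+v-s)\,dh$, which is nonnegative and nonincreasing in $v$. In particular, $G_\ell$ is bounded. Let $\mu_n=\langle n,\mu\rangle$. Fubini's theorem and (8) give
$$\int G_\ell\,d\mu_n=\int_0^\infty p_\ell(h)\,\langle n,\psi(s-h)\rangle\,dh\le\lambda.\tag{11}$$

*Step 4: comparison with (4).* Condition (6) says that
$$\mu_n([v,\tau))\le0\ \text{ for }v\in[s,\tau],\qquad \mu_n([\tau,v))\ge0\ \text{ for all }v>\tau.\tag{12}$$
Since $G_\ell$ is nonnegative and nonincreasing on $[\tau,N]$, (5) and (12) imply $\int_{[\tau,N]}G_\ell\,d\mu_n\ge0$. With (11), this yields
$$\int_{[0,\tau)}G_\ell\,d\mu_n\le\lambda\qquad\text{for every }\ell>0.\tag{13}$$

If $\tau=s$, let $\ell\downarrow0$. By (10), (4) and dominated convergence, the left side of (13) tends to $\langle n,u(\tau)\rangle$, and we are done.

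If $\tau>s$, take $\ell=\tau-s$. The function $E(v)=W(\tau-v)-G_\ell(v)$ vanishes for $v\le s$ and is nondecreasing on $[s,\tau)$. By (5) and (12), $\int_{[s,\tau)}E\,d\mu_n\le0$. Hence (4) and (13) give
$$\langle n,u(\tau)\rangle=\int_{[0,\tau)}G_\ell\,d\mu_n+\int_{[s,\tau)}E\,d\mu_n\le\lambda.\qquad\square$$

### 3.3 Proof of Theorem 3.1

*The queries are admissible.* Let $S_0=\{\phi\le\phi(x_0)\}$. We show by induction on $k$ that $\operatorname{dist}(x(r),S_0)<t$ on $[0,k]$. This is clear for $k=0$. If it holds for $k$, then the query at $x_k$ is admissible and $y_k\in S_0$.

Suppose the distance first equals $t$ at some $\tau\in(k,k+1]$, and let $n=n_{S_0}(x(\tau))$. By Lemma 2.3(i), $\langle n,X(\tau)-X(v)\rangle\le0$ for all $v\in[0,\tau]$. The weight $W(\tau-\cdot)$ is nonnegative and nondecreasing on $[0,\tau)$, so (4) and (5) give $\langle n,u_k\rangle\le0$. This contradicts Lemma 3.3(ii), and the induction is complete.

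*The last iterate lies in the tube.* Let $x_\star$ be the projection of $x_0$ onto $\mathcal X_\star$, and let $z=(x_\star-x_0)/(\eta t)$. By (2), $2c\|z\|N^{-\alpha}\le c\Delta/4$. We may therefore apply Lemma 3.4 with some $\lambda<\nu$. Let $s$ be the time it provides, and let $k_0=\lceil s\rceil-1$.

Suppose $\operatorname{dist}(x_N,\mathcal X_\star)>t$. Choose $m\in\{k_0,\dots,N\}$ maximizing $\phi(y_m)$, and put $S=\{\phi\le\phi(y_m)\}$. This set contains $x_\star$ and $y_{k_0},\dots,y_N$. Since $\phi(y_m)\ge\phi(y_N)>\phi_\star$, the point $x_m$ lies outside the tube, and Remark 2.2 gives $\operatorname{dist}(x_m,S)=t$.

Let $\tau$ maximize $\operatorname{dist}(x(\cdot),S)$ over $[s,N]$. Either $m\in[s,N]$, or $m=k_0$ and $\|x(s)-x_m\|\le2\eta t$. In both cases
$$\operatorname{dist}(x(\tau),S)\ge(1-2\eta)t.$$
Set $n=n_S(x(\tau))$. By Lemma 2.3(i), the choice of $\tau$ and the inclusion $x_\star\in S$ imply (6). Hence $\langle n,u(\tau)\rangle\le\lambda<\nu$.

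On the other hand, $u(\tau)=u_k$ for $k=\lceil\tau\rceil-1\ge k_0$, and $y_k\in S$. Lemma 3.3(ii) gives $\langle n,u(\tau)\rangle\ge\nu$, a contradiction.

Thus $B_t(x_N)$ meets $\mathcal X_\star$. It follows that $y_N\in\mathcal X_\star$ and $\operatorname{dist}(\hat y_N,\mathcal X_\star)\le qt$. $\square$

## 4 Lower bounds for arbitrary methods

### 4.1 Deterministic methods

**Theorem 4.1.** *Let $q\in[0,1)$ and suppose $N=\lfloor(\sqrt{1-q^2}\,\rho/5)^{\gamma}\rfloor\ge1$. For every deterministic method in dimension $d\ge3N$, there are a finite polyhedral convex function with $D_0\le\rho t$ and a $q$-inexact oracle for which $K_t\ge N$.*

By scaling and translation we take $t=1$ and $x_0=0$. Set
$$\sigma=\sqrt{1-q^2},\qquad\beta=\frac{\arcsin q}{\pi}=\frac12-\frac1\gamma .$$
Expand $(1-\zeta)^{-\beta}=\sum_{i\ge0}b_i\zeta^i$, so that $b_0=1$ and $b_i\ge0$. In $\mathbb R^{2N}$, define
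$$a_j=\sum_{i=j}^{2N}b_{i-j}\,e_i,\qquad j=1,\dots,N.$$
Let $P_k$ be the projection onto the first $k$ coordinates. The next lemma shows that a relative error of $q$ suffices to conceal all later coordinates of any combination of $a_1,\dots,a_k$.

**Lemma 4.2.** *Every $a\in\operatorname{span}(a_1,\dots,a_k)$ satisfies $\|a-P_ka\|\le q\|a\|$. Moreover, $\|a_j\|\le1/\sigma$ and $\langle a_j,\mathbf 1\rangle\ge N^\beta$ for all $j$.*

*Proof of Theorem 4.1.* On $\mathbb R^{2N}$, let
$$f(w)=\max\Big\{0,\ \max_{1\le j\le N}3^{-j}\big(3-\sigma\langle a_j,w\rangle\big)\Big\}.$$
By Lemma 4.2, $f$ vanishes at $3\sigma^{-1}N^{-\beta}\mathbf 1$. This point has norm $3\sqrt2\,\sigma^{-1}N^{1/\gamma}\le\rho$.

Suppose $w=P_kw$ with $k<N$. For $j>k$ we have $\langle a_j,w\rangle=0$, so on $B_1(w)$ the $j$th affine piece takes values in $[2\cdot3^{-j},4\cdot3^{-j}]$. On this ball, piece $k+1$ is therefore positive and exceeds all later pieces.

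It follows that $w$ lies outside the tube and has a unique broximal point $w+n(w)$, with $\|n(w)\|=1$. Projecting $n(w)$ onto $\operatorname{span}(a_1,\dots,a_{k+1})$ keeps this point in the ball and does not change the value of $f$. By uniqueness, $n(w)$ lies in that span. Lemma 4.2 gives
$$\|n(w)-P_{k+1}n(w)\|\le q.\tag{14}$$

We take $\phi(x)=f(U^\top x)$, where the orthonormal columns $U_1,\dots,U_{2N}$ of $U$ are chosen during the run. When the method queries $x_k$ with $k<N$, choose $U_{k+1}$ orthogonal to $x_0,\dots,x_k$ and to the earlier columns. Put $w_k=\sum_{j\le k}\langle U_j,x_k\rangle e_j$ and answer
$$\hat y_k=x_k+UP_{k+1}n(w_k).\tag{15}$$
This answer involves only the columns already chosen. After $N$ queries, choose the remaining columns orthogonal to $x_0,\dots,x_{N-1}$. All these choices are possible because $d\ge3N$.

Then $U^\top x_k=w_k$ for every $k<N$, and $U^\top$ maps $B_1(x_k)$ onto $B_1(w_k)$. So $x_k$ lies outside the tube of $\phi$, and its exact broximal point is $x_k+Un(w_k)$. By (14), each answer is $q$-inexact. Hence $K_t\ge N$, while $D_0\le\rho$. $\square$

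Corollary 3.2 and Theorem 4.1 together prove Theorem 1.1.

### 4.2 Randomized methods

A random rotation, as in Woodworth and Srebro (2016) and Carmon et al. (2020), extends the bound to randomized methods.

**Theorem 4.3.** *For each $q\in(0,1)$ there is $c_q>0$ with the following property. Let $\rho$ be sufficiently large, let $M<\infty$, and let $d$ be sufficiently large in terms of $q$, $\rho$ and $M/t$. For every randomized method whose queries lie in $B_M(x_0)$, there are an instance with $D_0\le\rho t$ and a $q$-inexact oracle such that $K_t\ge c_q\rho^{\gamma}$ with probability at least $\frac12$.*

### 4.3 Discussion

**Table 1.** Dimension-free bounds on $K_t$ under convexity alone, for $D_0\le\rho t$.

| Result | Method | Relative error | Worst-case $K_t$ |
|---|---|---|---|
| Gruntkowska et al. (2025) | Exact BPM | $q=0$ | $\le\lceil\rho^2\rceil$ |
| Abdikarimova et al. (2026) | Inexact BPM | $q\le1/(4\rho)$ | $O(\rho^2)$ |
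| Proposition 2.5 | Inexact BPM | $q\ge3/\rho$ | unbounded |
| Corollary 3.2 | Fractional BPM | any fixed $q<1$ | $\widetilde O(\rho^{\pi/\arccos q})$ |
| Theorem 4.1 | any deterministic | any fixed $q<1$ | $\Omega(\rho^{\pi/\arccos q})$ |

Since $\gamma(q)=2+4q/\pi+O(q^2)$ and $C_q$ is bounded for $q\le\frac12$, Fractional BPM keeps the complexity $\widetilde O(\rho^2)$ for errors of order $t/\ln\rho$. Inexact BPM requires errors of order $t/\rho$. The answers (15) lie in the queried ball, so the lower bounds also apply to the ball oracle as defined by Carmon et al. (2020).

The results have three limitations. First, the upper and lower bounds differ by a factor of order $(\ln\rho)^{3\gamma}$. Second, the lower bounds require high dimension and assume that the oracle is the only access to $\phi$. Third, we count oracle calls only: Algorithm 1 stores all past directions, and its constants have not been optimized.

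## 5 Conclusion

A ball oracle with any relative error $q<1$ suffices to locate a minimizer of an arbitrary convex function to within the oracle's own error. The number of calls depends only on $q$ and $D_0/t$, and its optimal exponent is $\pi/\arccos q$. Direct iteration of the oracle gives no such guarantee, whereas power-law forgetting attains this exponent. Whether the logarithmic factors can be removed remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 2.3

The projection inequality gives $\langle n,w'-x'\rangle\ge\operatorname{dist}(x',S)$ for all $w'\in S$. Taking $w'$ to be the projection of $w$ proves (i).

For (ii), part (i) gives $\langle n,y-x\rangle\ge\operatorname{dist}(x',S)-\|x-x'\|\ge(1-\delta)t$. Hence $\|y-x-tn\|^2\le2t^2-2(1-\delta)t^2=2\delta t^2$. $\square$

### A.2 Proof of Proposition 2.5

Take $t=1$, $\delta=1/(2m)$ and $\phi(x)=\max_j\delta^j|\langle e_j,x\rangle|$, so that $\mathcal X_\star=\{0\}$. For $0\le k\le N$, let
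$$x_k=\sum_{i=0}^{m-1}\Big(1-\frac im\Big)e_{k+1+i}.$$
These points satisfy $1<\|x_k\|\le\sqrt m$, so they lie outside the tube.

The broximal point $y_k$ of $x_k$ satisfies $\phi(y_k)\le\phi(x_k-e_{k+1})\le\delta^{k+2}$. Hence $\langle e_{k+1},x_k-y_k\rangle\ge1-\delta$, and therefore
$$\|y_k-(x_k-e_{k+1})\|\le\sqrt{2\delta}=m^{-1/2}.$$
For $k<N$, the vector $x_{k+1}-(x_k-e_{k+1})=\frac1m\sum_{i=1}^me_{k+1+i}$ also has norm $m^{-1/2}$. Thus $\|x_{k+1}-y_k\|\le2m^{-1/2}$, and $x_0,\dots,x_N$ is a valid run. $\square$

### A.3 Proof of Corollary 3.2

Let $L=\ln\rho\ge2$. By concavity of the cosine on $[0,\pi/2]$, we have $\cos\pi\alpha\ge(1-1/L)q+1/L$, so $\Delta\ge(1-q)/L$. Put $Y=256(1-q)^{-3}\rho L^3$. The right side of (2) is at most
$$Y^{1/\alpha}=\big(Y\cdot Y^{1/(L-1)}\big)^{\gamma}.$$
For $L\ge2$ we have $\rho^{1/(L-1)}\le e^2$ and $L^{3/(L-1)}\le8$. Thus $Y^{1/(L-1)}\le2048\,e^2(1-q)^{-3}$, which proves the claim. $\square$

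### A.4 Proof of Lemma 3.3

Let $\bar q=q+\Delta/2=c-\Delta/2\in(0,1)$. Then
$$\nu-\sin\pi\alpha=\frac{(c-\bar q)(c+\bar q)}{\nu+\sin\pi\alpha}>\frac{c\Delta}{4}.$$

(i) Put $h=\tau-k\le1$. Splitting the integral in (3) at $k$ gives
$$\|X(\tau)-X(k)\|\le h^\alpha+\alpha\int_0^k\big((k-v)^{\alpha-1}-(\tau-v)^{\alpha-1}\big)dv=2h^\alpha+k^\alpha-\tau^\alpha\le2.$$

(ii) Let $n=n_S(x(\tau))$. By (i), Lemma 2.3(ii) applies with $\delta=4\eta$ and gives
$$\|y_k-x_k-tn\|\le\sqrt{8\eta}\,t=\Delta t/2.$$
So $w=(\hat y_k-x_k)/t$ satisfies $\|w-n\|\le\bar q<1$. In particular $w\ne0$, and
$$2\langle n,w\rangle\ge\|w\|^2+1-\bar q^2\ge2\nu\|w\|.$$
Since $u_k=w/\|w\|$, the claim follows. $\square$

### A.5 Proof of Lemma 4.2

We use the argument of Helson and Szegő (1960). Let $a=\sum_{j\le k}\lambda_ja_j$ and $p(\zeta)=\sum_{j=1}^k\lambda_j\zeta^j$. On the unit circle, define
$$\Phi=p(\zeta)(1-\zeta)^{-\beta},\qquad\Psi=p(\zeta)(1-\bar\zeta)^{-\beta}.$$
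Both functions are square integrable because $\beta<\frac12$. The coordinates of $a$ are the Fourier coefficients $\Phi_1,\dots,\Phi_{2N}$. Also $\Phi_i=0$ for $i\le0$, and $\Psi_i=0$ for $i>k$.

Since $|\arg(1-\zeta)|\le\pi/2$, we have $\Psi=e^{i\vartheta}\Phi$ with $|\vartheta|\le\pi\beta$. As $\cos\pi\beta=\sigma$,
$$|\Phi-\sigma\Psi|^2=(1-2\sigma\cos\vartheta+\sigma^2)|\Phi|^2\le q^2|\Phi|^2.$$
Parseval's identity gives $\sum_{i>k}|\Phi_i|^2\le q^2\sum_i|\Phi_i|^2$. Consequently
$$\sigma^2\|a-P_ka\|^2\le\sigma^2\sum_{i>k}|\Phi_i|^2\le q^2\|P_ka\|^2,$$
which is equivalent to the first claim.

Taking $a=a_j$ and $k=j$, where $P_ja_j=e_j$, gives $\|a_j\|\le1/\sigma$. Finally, by Bernoulli's inequality,
$$\langle a_j,\mathbf 1\rangle\ge\sum_{i=0}^Nb_i=\prod_{i=1}^N\Big(1+\frac\beta i\Big)\ge\prod_{i=1}^N\Big(1+\frac1i\Big)^\beta\ge N^\beta.\qquad\square$$

### A.6 Proof of Theorem 4.3

Take $t=1$ and $x_0=0$. Construct $N$ and $f$ as in Section 4.1, with $q'=(1-1/\ln\rho)q$ in place of $q$. The function $\gamma$ is Lipschitz on $[0,q]$, so $N\ge c_q\rho^{\gamma(q)}$ for large $\rho$. Put $\delta=(q-q')^2/2$.

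Suppose $k<N$ and $\|w-P_kw\|\le\delta$. Piece $k+1$ of $f$ is still positive on $B_1(w)$, so $w$ lies outside the tube. Of the two points $w$ and $P_kw$, let $x'$ be one whose broximal point has the larger value, and let $S$ be the sublevel set at that value. Remark 2.2 and Lemma 2.3(ii) give $\|n(w)-n(P_kw)\|\le\sqrt{2\delta}=q-q'$. Combining this with (14) for $q'$, we obtain
$$\|n(w)-P_{k+1}n(P_kw)\|\le q.\tag{16}$$

Draw $U$ uniformly from the $d\times2N$ matrices with orthonormal columns, and let $\phi=f\circ U^\top$. Consider the run in which query $k<N$ receives the answer (15) with $w_k=P_kU^\top x_k$. In this run, $x_k$ depends only on the random seed and on $U_1,\dots,U_k$. Given these, each later column is uniform on a unit sphere in a subspace of dimension $d-k$. Therefore
$$\mathbb E\|U^\top x_k-w_k\|^2\le\frac{2NM^2}{d-N}.$$
If $d\ge N+4N^2M^2/\delta^2$, Markov's inequality and a union bound show that, with probability at least $\frac12$, we have $\|U^\top x_k-w_k\|\le\delta$ for all $k<N$. On this event the first $N$ queries lie outside the tube, and by (16) all the answers are $q$-inexact.

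Let the actual oracle give the answer (15) whenever $k<N$ and that answer is $q$-inexact, and an exact broximal point otherwise. On the same event, the two runs agree for the first $N$ queries. Averaging over $U$ yields a fixed $U$ for which $K_t\ge N$ with probability at least $\frac12$. $\square$
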